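\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{{\mathbb R}}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\title[The $o(k^{-2})$ rate follows by averaging]{The $o(k^{-2})$ rate of the accelerated forward-backward method follows by averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Convex optimization, Nesterov acceleration, FISTA, rate of convergence}

\begin{abstract}
Attouch and Peypouquet proved that, when the damping parameter of the {\it accelerated forward-backward method} exceeds $3$, the objective gap is $o(k^{-2})$ and the velocity is $o(k^{-1})$. We give a short, self-contained proof, made of one inequality and two telescoping sums. The first sum is the usual one behind the $\mathcal O(k^{-2})$ rate. The second shows that the gap plus the squared velocity is at most a {\it weighted average of the earlier gaps}, and both rates follow at once. No summability estimate for the velocities is needed. Weak convergence of the iterates and stability under errors take a few more lines.
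\end{abstract}

\maketitle

\section*{Introduction}

We are concerned with the problem
$$\min\{\Psi(x)+\Phi(x):\ x\in\mathcal H\},$$
in which $\mathcal H$ is a real Hilbert space, both functions are convex, and only $\Phi$ is smooth. Beck and Teboulle \cite{BT} adapted Nesterov's acceleration \cite{Nes} to this setting. In the form studied in \cite{CD,SBC,AP}, the {\it accelerated forward-backward method} starts from any $x_0,x_1\in\mathcal H$ and computes, for $k\ge1$,
\begin{equation}\label{E:algo}
\left\{
\begin{array}{rcl}
y_k&=&x_k+\frac{k-1}{k+\alpha-1}(x_k-x_{k-1})\\[6pt]
x_{k+1}&=&\prox_{s\Psi}\big(y_k-s\nabla\Phi(y_k)\big).
\end{array}\right.
\end{equation}
Write $\Theta=\Psi+\Phi$. For $\alpha\ge3$, the gap $\Theta(x_k)-\min\Theta$ is $\mathcal O(k^{-2})$. The iterates converge weakly; this was shown in \cite{CD,ACPR} for $\alpha>3$, and recently in \cite{JR,BFN} for $\alpha=3$. Su, Boyd and Cand\`es \cite{SBC} related the method to the equation
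\begin{equation}\label{E:ode}
\ddot x(t)+\frac{\alpha}{t}\dot x(t)+\nabla\Theta(x(t))=0,
\end{equation}
along which the gap is $o(t^{-2})$ when $\alpha>3$, by a result of May \cite{May}.

Attouch and Peypouquet \cite{AP} obtained the corresponding rate for \eqref{E:algo}. They first prove the two estimates
\begin{equation}\label{E:series}
\sum_k k\big(\Theta(x_k)-\min\Theta\big)<+\infty\qquad\hbox{and}\qquad\sum_k k\|x_k-x_{k-1}\|^2<+\infty,
\end{equation}
which go back to \cite{CD}. Then they show that the {\it mechanical energy} (gap plus kinetic term), rescaled by factors of order $k^2$, has a limit, and deduce from \eqref{E:series} that this limit is zero. Attouch and Cabot \cite{AC}, who allow general extrapolation coefficients, conclude instead from \eqref{E:series} and the monotonicity of the energy. For \eqref{E:ode}, the analogues of both estimates can be drawn from a single, more elaborate, Lyapunov inequality \cite{May,ACR}. The two series are still described as the key to the result in \cite[Remark 3]{BFN}, and the recent multiobjective extension \cite{Hua} is built on the second one. For a different algorithm, whose values decrease at each step, the first series is known to suffice \cite{PLW}. The values along \eqref{E:algo}, however, may oscillate.

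The point of this note is that the first series suffices for \eqref{E:algo} as well. The energy is bounded by an average of the earlier gaps (Lemma \ref{L:average}), and an average is insensitive to oscillations. This one observation, which we have not seen used for this purpose, replaces both the velocity series and the argument on the limit or monotonicity of the energy. It gives a short proof of the following:

\begin{Theorem}[Attouch and Peypouquet {\cite[Theorem 1]{AP}}]\label{T:main}
Assume that $\Psi:\mathcal H\to\R\cup\{+\infty\}$ is convex, proper and lower-semicontinuous, that $\Phi:\mathcal H\to\R$ is convex and differentiable, that $\nabla\Phi$ is $L$-Lipschitz, and that $S=\argmin\Theta$ is nonempty. If $\alpha>3$ and $0<s\le\frac1L$, then every sequence given by \eqref{E:algo} satisfies
$$\lim_{k\to\infty}k^2\big(\Theta(x_k)-\min\Theta\big)=0\qquad\hbox{and}\qquad\lim_{k\to\infty}k\|x_{k+1}-x_k\|=0.$$
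\end{Theorem}

The statement in \cite{AP} has $s<\frac1L$; the endpoint requires no extra work. The rate for the values is sharp, since no nondecreasing $G(k)\to\infty$ keeps $k^2G(k)\big(\Theta(x_k)-\min\Theta\big)$ bounded for every problem \cite{Yan}.

After proving Theorem \ref{T:main}, we use the same two recursions to recover the other theorems of \cite{AP}, on weak convergence and on inexact iterations.

\section{Main results}

The hypotheses of Theorem \ref{T:main} are in force from now on. We set $a=\alpha-1>2$, $F=2s(\Theta-\min\Theta)\ge0$, and
$$\theta_k=F(x_k),\qquad v_k=x_k-x_{k-1},\qquad W_k=\theta_k+\|v_k\|^2.$$
These quantities are finite for $k\ge2$, because $\prox_{s\Psi}$ takes its values in the domain of $\Psi$. In this notation $y_k=x_k+\frac{k-1}{k+a}v_k$, and Theorem \ref{T:main} says that $k^2W_k\to0$.

\subsection{Two classical estimates}

This subsection is the standard $\mathcal O(k^{-2})$ analysis \cite{BT,CD,SBC}, arranged as by Chambolle and Dossal \cite{CD}. We include the proofs so that nothing about the algorithm has to be quoted.

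Let $u\in\mathcal H$, and abbreviate $x=x_{k+1}$, $y=y_k$. The proximal step means that $y-x-s\nabla\Phi(y)\in s\,\partial\Psi(x)$, so
\begin{equation}\label{E:subgradient}
s\Psi(x)\le s\Psi(u)+\langle y-x-s\nabla\Phi(y),x-u\rangle.
\end{equation}
The descent lemma $\Phi(x)\le\Phi(y)+\langle\nabla\Phi(y),x-y\rangle+\frac L2\|x-y\|^2$, the convexity of $\Phi$ and $sL\le1$ give
$$s\Phi(x)\le s\Phi(u)+\langle s\nabla\Phi(y),x-u\rangle+\tfrac12\|x-y\|^2.$$
Add the two inequalities and multiply by $2$. As $2\langle y-x,x-u\rangle+\|x-y\|^2=\|y-u\|^2-\|x-u\|^2$, the result is:

\begin{fact}\label{F:step}
For all $k\ge1$ and $u\in\mathcal H$, $\ \theta_{k+1}+\|x_{k+1}-u\|^2\le F(u)+\|y_k-u\|^2$.
\end{fact}

Next, fix $x^*\in S$ and, for $k\ge2$, put
$$z_k=(k-1)v_k+a(x_k-x^*),\qquad E_k=(k+a-1)^2\theta_k+\|z_k\|^2.$$
The point $u=\frac{kx_k+ax^*}{k+a}$ satisfies
$$(k+a)(y_k-u)=z_k,\qquad(k+a)(x_{k+1}-u)=z_{k+1},\qquad(k+a)F(u)\le k\theta_k,$$
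the last by convexity. Hence Fact \ref{F:step}, multiplied by $(k+a)^2$, yields
\begin{equation}\label{E:first}
E_{k+1}\le k(k+a)\theta_k+\|z_k\|^2\le E_k-(a-2)k\theta_k,
\end{equation}
where we used $(k+a-1)^2=k(k+a)+(a-2)k+(a-1)^2$. Since $E_k\ge0$ and $a-2=\alpha-3>0$, summing over $k$ gives:

\begin{fact}\label{F:sum}
$\displaystyle\sum_{k\ge2}k\theta_k\le\frac{E_2}{\alpha-3}<+\infty$.
\end{fact}

\subsection{From summability to $o(k^{-2})$}\label{S:rate}

Recall that $1^3+\dots+n^3=\frac14n^2(n+1)^2$. Thus the next lemma bounds $W_{n+1}$ by the average of $W_2,\theta_2,\dots,\theta_n$ with weights $1^3,2^3,\dots,n^3$.

\begin{lemma}\label{L:average}
For every $n\ge2$, $\ \displaystyle n^2(n+1)^2W_{n+1}\le4W_2+4\sum_{k=2}^nk^3\theta_k$.
\end{lemma}

\begin{proof}
Take $u=x_k$ in Fact \ref{F:step}. Since $\|y_k-x_k\|\le\frac{k-1}{k+1}\|v_k\|$, we get
\begin{equation}\label{E:second}
(k+1)^2W_{k+1}\le(k+1)^2\theta_k+(k-1)^2\|v_k\|^2=(k-1)^2W_k+4k\theta_k.
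\end{equation}
After multiplication by $k^2$, this reads $k^2(k+1)^2W_{k+1}-(k-1)^2k^2W_k\le4k^3\theta_k$. Now sum over $k=2,\dots,n$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:main}]
Divide the inequality of Lemma \ref{L:average} by $n^2$. The ratio $k^2/n^2$ is at most $1/n$ for $k\le\sqrt n$, and at most $1$ for $k\le n$. Therefore
$$(n+1)^2W_{n+1}\le\frac{4W_2}{n^2}+\frac4n\sum_{k\ge2}k\theta_k+4\sum_{k>\sqrt n}k\theta_k.$$
By Fact \ref{F:sum}, the right-hand side tends to $0$ as $n\to\infty$.
\end{proof}

\begin{remark}
The choice $u=x_k$ is not new: it is how the velocity series in \eqref{E:series} is obtained in \cite{CD,AP}. The last step above is an instance of Kronecker's lemma. What differs from those papers is the factor $k^2$ applied to \eqref{E:second}, which makes the recursion telescope exactly.
\end{remark}

\begin{remark}
Equation \eqref{E:ode} explains the weights. If $\theta=\Theta(x)-\min\Theta$ and $W=\theta+\frac12\|\dot x\|^2$, then $\dot W=-\frac\alpha t\|\dot x\|^2=\frac{2\alpha}t(\theta-W)$, that is,
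$$\frac{d}{dt}\big(t^{2\alpha}W\big)=2\alpha\,t^{2\alpha-1}\theta.$$
So the energy is a running average of the gap. Lemma \ref{L:average} keeps only the friction corresponding to $\alpha=2$, and holds for all $\alpha\ge2$. The condition $\alpha>3$ is needed only for Fact \ref{F:sum}.
\end{remark}

\subsection{Convergence of the iterates}

Once the rates are known, the convergence theorem of \cite{CD,ACPR} requires no further estimate.

\begin{Theorem}\label{T:weak}
Under the hypotheses of Theorem \ref{T:main}, $(x_k)$ has a weak limit, which belongs to $S$.
\end{Theorem}

\begin{proof}
By Opial's lemma \cite{Opi}, it is enough to check that $\|x_k-x^*\|$ converges for each $x^*\in S$, and that every weak sequential cluster point of $(x_k)$ lies in $S$. By \eqref{E:first}, $E_k$ converges. Since $k^2\theta_k\to0$, so does $\|z_k\|$. Since $z_k-a(x_k-x^*)=(k-1)v_k\to0$, so does $\|x_k-x^*\|$. The second condition holds because $F(x_k)\to0$ and $F$ is weakly lower-semicontinuous.
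\end{proof}

\subsection{Stability under gradient errors}

Suppose now that the gradient is evaluated with an error $g_k\in\mathcal H$, so that the second line of \eqref{E:algo} becomes
\begin{equation}\label{E:inexact}
x_{k+1}=\prox_{s\Psi}\big(y_k-s(\nabla\Phi(y_k)-g_k)\big).
\end{equation}
The following result is also from \cite{AP}, where a proof through a discrete Gronwall lemma is outlined. We use instead the familiar rescaling by a convergent product, as in \cite{RS}.

\begin{Theorem}\label{T:errors}
If $\sum_kk\|g_k\|<+\infty$, then Theorems \ref{T:main} and \ref{T:weak} remain true for \eqref{E:inexact}.
\end{Theorem}

\begin{proof}
The numbers $\varepsilon_k=s(k+a)\|g_k\|$ are summable. The right-hand side of \eqref{E:subgradient} gains the term $s\langle g_k,x-u\rangle$, and
$$2s\langle g_k,x-u\rangle\le\varepsilon_k\|x-u\|^2+\frac{\varepsilon_k}{(k+a)^2}.$$
As $\theta_{k+1}\ge0$, Fact \ref{F:step} may be replaced by
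$$(1-\varepsilon_k)\big(\theta_{k+1}+\|x_{k+1}-u\|^2\big)\le F(u)+\|y_k-u\|^2+\frac{\varepsilon_k}{(k+a)^2}.$$
Choose $m\ge2$ with $\sum_{k\ge m}\varepsilon_k\le\frac12$, and set $p_k=\prod_{j=m}^{k-1}(1-\varepsilon_j)$ for $k\ge m$. This sequence is nonincreasing and stays in $[\frac12,1]$. Multiply the last inequality by $p_k$ and make the same two choices of $u$ as before. In place of \eqref{E:first} and \eqref{E:second} we find, for $k\ge m$,
\begin{align*}
p_{k+1}E_{k+1}&\le p_kE_k-\tfrac12(a-2)k\theta_k+\varepsilon_k,\\
(k+1)^2p_{k+1}W_{k+1}&\le(k-1)^2p_kW_k+4k\theta_k+\varepsilon_k.
\end{align*}
The first line gives $\sum_{k\ge m}k\theta_k<+\infty$. The second, multiplied by $k^2$ and summed, gives
$$\tfrac12(n+1)^2W_{n+1}\le\frac{(m-1)^2m^2W_m}{n^2}+\sum_{k=m}^n\frac{k^2}{n^2}\big(4k\theta_k+\varepsilon_k\big).$$
Splitting the sum at $\sqrt n$, as in Subsection \ref{S:rate}, shows that the right-hand side tends to $0$. This proves the rates. By the first line again, the nonnegative sequence $p_kE_k+\sum_{j\ge k}\varepsilon_j$ is nonincreasing. Since $p_k$ has a positive limit, $E_k$ converges, and the proof of Theorem \ref{T:weak} applies.
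\end{proof}

\begin{thebibliography}{99}

\bibitem{AC} {\sc H. Attouch, A. Cabot}, {\it Convergence rates of inertial forward-backward algorithms}, SIAM J. Optim., 28 (2018), No. 1, pp. 849--874.

\bibitem{ACPR} {\sc H. Attouch, Z. Chbani, J. Peypouquet, P. Redont}, {\it Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity}, Math. Program., 168 (2018), pp. 123--175.

\bibitem{ACR} {\sc H. Attouch, Z. Chbani, H. Riahi}, {\it Rate of convergence of the Nesterov accelerated gradient method in the subcritical case $\alpha\le3$}, ESAIM Control Optim. Calc. Var., 25 (2019), article 2.

\bibitem{AP} {\sc H. Attouch, J. Peypouquet}, {\it The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$}, SIAM J. Optim., 26 (2016), No. 3, pp. 1824--1834; arXiv:1510.08740.

\bibitem{BT} {\sc A. Beck, M. Teboulle}, {\it A fast iterative shrinkage-thresholding algorithm for linear inverse problems}, SIAM J. Imaging Sci., 2 (2009), No. 1, pp. 183--202.

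\bibitem{BFN} {\sc R.I. Bo\c t, J. Fadili, D.-K. Nguyen}, {\it The iterates of Nesterov's accelerated algorithm converge in the critical regimes}, arXiv:2510.22715 (2025).

\bibitem{CD} {\sc A. Chambolle, C. Dossal}, {\it On the convergence of the iterates of the ``fast iterative shrinkage/thresholding algorithm''}, J. Optim. Theory Appl., 166 (2015), No. 3, pp. 968--982.

\bibitem{Hua} {\sc C. Huang}, {\it The convergence rate of accelerated proximal gradient methods with general inertial term for convex composite multiobjective optimization}, arXiv:2611.06125 (2026).

\bibitem{JR} {\sc U. Jang, E.K. Ryu}, {\it Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof}, arXiv:2510.23513 (2025).

\bibitem{May} {\sc R. May}, {\it Asymptotic for a second-order evolution equation with convex potential and vanishing damping term}, Turkish J. Math., 41 (2017), No. 3, pp. 681--685.

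\bibitem{Nes} {\sc Y. Nesterov}, {\it A method of solving a convex programming problem with convergence rate $\mathcal O(1/k^2)$}, Soviet Math. Dokl., 27 (1983), pp. 372--376.

\bibitem{Opi} {\sc Z. Opial}, {\it Weak convergence of the sequence of successive approximations for nonexpansive mappings}, Bull. Amer. Math. Soc., 73 (1967), pp. 591--597.

\bibitem{PLW} {\sc W. Peng, Y. Liu, T. Wang}, {\it The Nesterov-Spokoiny acceleration achieves strict $o(1/k^2)$ convergence}, arXiv:2308.14314 (2023).

\bibitem{RS} {\sc H. Robbins, D. Siegmund}, {\it A convergence theorem for non negative almost supermartingales and some applications}, in Optimizing Methods in Statistics, Academic Press, 1971, pp. 233--257.

\bibitem{SBC} {\sc W. Su, S. Boyd, E.J. Cand\`es}, {\it A differential equation for modeling Nesterov's accelerated gradient method: theory and insights}, J. Mach. Learn. Res., 17 (2016), No. 153, pp. 1--43.

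\bibitem{Yan} {\sc Y. Yang, X. Dai, W. Deng, Y. Shi, F. Xu, T. Wu}, {\it No universal remainder rate for Chambolle-Dossal acceleration}, arXiv:2609.31557 (2026).

\end{thebibliography}
\end{document}
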